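# Higher-order relaxations of the regular multiarmed bandit problem: sharp worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluid relaxation of Bertsimas and Mišić is not exact for the regular multiarmed bandit problem, although the Gittins index solves that problem. We ask how many arms a relaxation must track jointly to close the gap. We consider discounted bandits with $M$ finite-state arms, nonnegative rewards and one pull per period. We compare two bounds of order $k$, which coincide when $k=1$, in the worst case over the arms and the discount factor.

For the fluid bound, we find the exact limit of the ratio to the optimal value as $M\to\infty$ and $k/M\to\kappa$. It is $e/(e-1)$ at $\kappa=0$, and it equals $1$ if and only if $\kappa\ge 1/2$. For approximate linear optimization, the relative gap vanishes as $k$ grows, uniformly in $M$. Its worst-case order is exactly $1/k$ with stationary value functions and exactly $1/k^2$ with time-dependent ones. Semidefinite formulations attain both rates.

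## 1. Introduction

In a decomposable Markov decision process, several components evolve independently under a common action. Bertsimas and Mišić (2016) bound the optimal value of such a system with a fluid formulation that tracks one component at a time. They show that the same bound arises from approximate linear optimization (ALO) with additive, time-dependent value functions.

They also show that the bound can be strict. In Section EC.2 of their electronic companion, the fluid value is at least $57.7134$ while the optimal value is $57.3812$. The instance is a regular three-armed bandit, so the gap already appears in a class whose optimal policy is known (Gittins 1979).

A natural remedy is to track $k$ arms at a time. The equivalence above offers two ways to do so: we can put $k$-arm marginals in the fluid formulation, or $k$-arm terms in the value function. How large must $k$ be for each method to close the gap on regular bandits, and does time dependence help?

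We make the following contributions. All of them assume finite state spaces and nonnegative rewards, and all worst cases range over the discount factor as well as the arms.

1. **The fluid formulation needs half of the arms.** If $M\to\infty$ and $k/M\to\kappa\in(0,1/2)$, the worst-case ratio of the fluid bound to the optimal value tends to
$$\rho(\kappa)=\frac{1-e^{-2\kappa/(1-\kappa)}}{2\kappa\,\bigl(1-e^{-1/(1-\kappa)}\bigr)} .$$
The limit is $\rho(0)=e/(e-1)$ when $\kappa=0$, and $\rho(\kappa)=1$ when $\kappa\ge1/2$. It is the same with or without time dependence.

2. **ALO converges uniformly in the number of arms.** With stationary value functions, the worst-case relative gap over all $M$ is $\Theta(1/k)$. The equivalence between the fluid and ALO bounds therefore fails at higher order.

3. **Time dependence squares the rate.** With time-dependent value functions, that gap is $\Theta(1/k^2)$. For discount factor $\beta$, any horizon of at least $2+12\ln k/(1-\beta)$ suffices. Both upper bounds persist when the exponentially many ALO constraints are replaced by semidefinite constraints, whose size per period is polynomial for fixed $k$.

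Section 2 reviews related work. Section 3 defines the bounds and develops a way to construct feasible value functions. Section 4 states the main results, and Section 5 concludes. All proofs are in the electronic companion that follows.

## 2. Literature review

**First-order relaxations.** Lagrangian bounds for bandits go back to Whittle (1988). Adelman and Mersereau (2008) and Brown and Zhang (2023) compare them with ALO (de Farias and Van Roy 2003) for additive value functions. Brown and Smith (2013) compare them with the integral formula of Whittle (1980), on which we also rely.

Farias and Madan (2011) and Guha and Munagala (2013) obtain constant-factor guarantees from first-order relaxations of finite-horizon bandits. The constant $e/(e-1)$ is the correlation gap of single selection (Agrawal et al. 2012), which Chawla et al. (2025) apply to Markovian search. We do not claim the first-order constant as new.

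**Hierarchies.** Bertsimas and Niño-Mora (2000) introduced a hierarchy of relaxations for restless bandits whose $M$th level is exact. Our fluid formulation follows their idea and that of Sherali and Adams (1990). Like the formulation of Bertsimas and Mišić, it records in every marginal which arm is pulled, and our results concern this version. We know of no earlier worst-case analysis of the intermediate levels on regular bandits, for either the fluid or the ALO bound.

The closest result in spirit is that of Karlin et al. (2011) for the knapsack problem. There, the Sherali–Adams gap survives linearly many levels, while level $k$ of the hierarchy of Lasserre (2001) has relative gap $O(1/k)$.

**Techniques.** Chebyshev polynomials were used to approximate the probability of a union by Linial and Nisan (1990). Our ALO lower bounds use the symmetrization of Minsky and Papert (1969) and a degree bound from Nisan and Szegedy (1994). The threshold $1/2$ comes from an alternating estimator of the kind introduced by Good and Toulmin (1956). The additional difficulty here is that each approximation must satisfy the Bellman inequalities in every state.

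## 3. Methodology

### 3.1. Problem definition

Arm $m\in\{1,\dots,M\}$ has a finite state space $\mathcal S^m$, a transition matrix $P^m$ and a reward function $g^m\ge0$. In each period one arm is pulled. It earns its reward and makes a transition, while the other arms remain frozen. The discount factor is $\beta\in(0,1)$, and we set $\alpha=1-\beta$.

We write $\mathbf i=(i^1,\dots,i^M)$ for a system state, $\mathbf s$ for the initial state and $J^*$ for the optimal value function. We assume $J^*(\mathbf s)>0$. Pulling arm $a$ has reward $g_a(\mathbf i)=g^a(i^a)$ and transition operator $P_a$.

A function of $\mathbf i$ is *$k$-local* if it depends on at most $k$ arms. Let $\mathcal F_k$ be the span of the $k$-local functions.

### 3.2. Fluid formulation of order $k$

For each set $I$ of at most $k$ arms, the variable $x^I_{\mathbf ia}(t)\ge0$ represents the probability that these arms are in state $\mathbf i\in\prod_{m\in I}\mathcal S^m$ and arm $a$ is pulled in period $t$. Let $p^I_{\mathbf{ij}a}$ be the transition probabilities of the arms in $I$. The formulation is

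$$
\begin{aligned}
\text{maximize}\quad&\sum_{t\ge1}\beta^{t-1}\sum_a\sum_{i\in\mathcal S^a}g^a(i)\,x^{\{a\}}_{ia}(t)&&\text{(1a)}\\
\text{subject to}\quad&\sum_{i^m\in\mathcal S^m}x^I_{\mathbf ia}(t)=x^{I\setminus\{m\}}_{\mathbf i^{-m}a}(t),\qquad m\in I,&&\text{(1b)}\\
&\sum_ax^I_{\mathbf ja}(t+1)=\sum_{\mathbf i,a}p^I_{\mathbf{ij}a}\,x^I_{\mathbf ia}(t),&&\text{(1c)}\\
&\sum_ax^I_{\mathbf ja}(1)=\mathbb I\{\mathbf j=\mathbf s^I\}.&&\text{(1d)}
\end{aligned}
$$

Call its value $Z^k_\infty(\mathbf s)$.

For a finite horizon $T\ge0$, we keep only the periods $1,\dots,T+1$ and let $x(T+1)$ stand for $\sum_{t>T}\beta^{t-T-1}x(t)$. The balance equation of period $T+1$ then receives the additional inflow $\beta\sum_{\mathbf i,a}p^I_{\mathbf{ij}a}x^I_{\mathbf ia}(T+1)$. Call the resulting value $Z^k_T(\mathbf s)$.

The marginals of any policy are feasible, and discounted summation over periods preserves feasibility and value. Hence
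$$J^*(\mathbf s)\le Z^k_\infty(\mathbf s)\le Z^k_T(\mathbf s)\le Z^k_0(\mathbf s).\tag{2}$$
These bounds are nonincreasing in $k$. For $k=1$ they are the fluid bounds of Bertsimas and Mišić, and $Z^1_0$ is their alternate Lagrangian bound.

### 3.3. Approximate linear optimization of order $k$

Let $Z^k_{ALO(T)}(\mathbf s)$ be the infimum of $J_1(\mathbf s)$ over bounded sequences $J_1,J_2,\ldots\in\mathcal F_k$ that satisfy
$$D_{t,a}:=J_t-g_a-\beta P_aJ_{t+1}\ge0\qquad\text{for all }t,a,\tag{3}$$
with $J_t=J_{T+1}$ for all $t>T$. The case $T=0$ is stationary ALO, and $T=\infty$ allows arbitrary time dependence. Iterating (3) gives $J_t\ge J^*$. For finite $T$, Theorems 2 and 4 of Bertsimas and Mišić state that $Z^1_{ALO(T)}=Z^1_T$.

Condition (3) has one constraint per system state. We define $Z^k_{SOS(T)}(\mathbf s)$ by requiring instead that each $D_{t,a}$ be a sum of squares of functions in $\mathcal F_{k+1}$. For finite $T$, this is a semidefinite problem of size $(T+1)\bigl(\sum_m|\mathcal S^m|\bigr)^{O(k)}$. Clearly
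$$J^*(\mathbf s)\le Z^k_{ALO(T)}(\mathbf s)\le Z^k_{SOS(T)}(\mathbf s).$$

### 3.4. Constructing value functions

For a charge $\lambda\ge0$, let $F^m_\lambda$ solve the single-arm stopping problem
$$F^m_\lambda=\max\{0,\ \alpha(g^m-\lambda)+\beta P^mF^m_\lambda\}.$$
At each state, $F^m_\lambda$ is a maximum of finitely many affine functions of $\lambda$ with slopes in $[-1,0]$. Let $V^m_\lambda$ be minus its right derivative. This is a nonincreasing step function of $\lambda$ with values in $[0,1]$.

For $\mathbf v\in[0,1]^M$, put $\mathrm{OR}(\mathbf v)=1-\prod_m(1-v_m)$. The formula of Whittle (1980) states that
$$\alpha J^*(\mathbf s)=\int_0^\infty q(\lambda)\,d\lambda,\qquad q(\lambda)=\mathrm{OR}\bigl(V^1_\lambda(s^1),\dots,V^M_\lambda(s^M)\bigr).\tag{4}$$

We will replace $\mathrm{OR}$ by polynomials of low degree. A *window* is an interval $W=[\lambda,\lambda')$, with length $|W|$. Define
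$$v^m_W=\frac1{|W|}\int_WV^m_\tau\,d\tau,\qquad r^m_W=\frac{v^m_W-\beta P^mv^m_W}{\alpha},\qquad \mathbf v_W(\mathbf i)=\bigl(v^m_W(i^m)\bigr)_{m}.$$

We identify a function $U$ of $\mathbf z\in\{0,1\}^M$ with its multilinear extension. Thus $U(\mathbf v)=\mathbb E\,U(\mathbf z)$ for independent $z_m\sim\mathrm{Bernoulli}(v_m)$. We write $|\mathbf z|=\sum_mz_m$, let $U^{a,0}$ and $U^{a,1}$ be the restrictions to $z_a=0$ and $z_a=1$, and set $\partial_aU=U^{a,1}-U^{a,0}$.

**Proposition 1.** *Partition an interval $[0,\bar\lambda)$, where $\bar\lambda$ is at least the largest reward, into finitely many windows.*

*(a) For $W=[\lambda,\lambda')$, we have $-\lambda/|W|\le r^m_W\le1$.*

*(b) For each $W$ and $t$, let $U^W_t$ be multilinear of degree at most $k$. Then $J_t(\mathbf i)=\alpha^{-1}\sum_W|W|\,U^W_t(\mathbf v_W(\mathbf i))$ belongs to $\mathcal F_k$, and $D_{t,a}=\alpha^{-1}\sum_W|W|\,\Phi^W_{t,a}$, where*
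$$\Phi^W_{t,a}=U_t-U_{t+1}+\alpha\bigl[U^{a,0}_{t+1}+r\,(\partial_aU_{t+1}-1)\bigr].\tag{5}$$
*In (5), $U_t=U_t^W$ is evaluated at $\mathbf v_W(\mathbf i)$, and $r=r^a_W(i^a)$.*

## 4. Comparison of the bounds

### 4.1. The fluid bound

Call a multilinear $U$ of degree at most $k$ *$k$-certified* if, for every $a$, each of
$$U^{a,0},\qquad U^{a,1}-1,\qquad 1-\partial_aU$$
is a sum of nonnegative functions of at most $k-1$ coordinates. The constant $1$ is $k$-certified, and so is $|\mathbf z|$ when $k\ge2$.

**Proposition 2.** *We always have $Z^1_0(\mathbf s)\le\frac e{e-1}J^*(\mathbf s)$. If for every $\mathbf v\in[0,1]^M$ some $k$-certified $U$ satisfies $U(\mathbf v)\le c\,\mathrm{OR}(\mathbf v)$, then $Z^k_0(\mathbf s)\le c\,J^*(\mathbf s)$.*

We obtain certified polynomials by sampling each arm with probability $\kappa$. Call $f:\{0,1,\dots\}\to[0,1/\kappa]$ a *$\kappa$-cover* if $(1-\kappa)f(j)+\kappa f(j+1)\ge1$ for all $j$.

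**Proposition 3.** *Let $0<\kappa\le1/2$.*

*(a) For every $\kappa$-cover $f$ and every $k\ge2$, there is a $k$-certified $U$ such that*
$$U(\mathbf v)\le\mathbb P\bigl(\mathrm{Bin}(M,\kappa)\ge k-1\bigr)+\mathbb E f(N)\qquad\text{for all }\mathbf v\in[0,1]^M,$$
*where $N$ is a sum of independent $\mathrm{Bernoulli}(\kappa v_m)$ variables.*

*(b) If $\kappa<1/2$ and $\mu>0$, some $\kappa$-cover satisfies $\mathbb Ef(\mathrm{Poisson}(\kappa\mu))\le\rho(\kappa)(1-e^{-\mu})$.*

Let $R(M,k,T)$ be the supremum of $Z^k_T(\mathbf s)/J^*(\mathbf s)$ over all $M$-armed instances of Section 3.1.

**Theorem 1.** *Let $1\le k\le M$ and $T\in\{0,1,\dots,\infty\}$, both possibly depending on $M$.*

*(a) If $M\to\infty$ and $k/M\to\kappa\in[0,1]$, then $R(M,k,T)\to\rho(\kappa)$.*

*(b) If $k-1\ge M/2$, then $R(M,k,T)\le1+2\exp\bigl(-(k-1-M/2)^2/M\bigr)$.*

For example, $\rho(0.1)\approx1.485$, $\rho(0.25)\approx1.322$ and $\rho(0.4)\approx1.135$.

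### 4.2. The ALO bound

For ALO we use polynomials of the form $U_t(\mathbf z)=u_t(|\mathbf z|)$. In view of (5), call a sequence of univariate polynomials $(u_t)$ *$h$-admissible* if
$$u_t(j+\zeta)-u_{t+1}(j+\zeta)+\alpha\bigl[u_{t+1}(j)+r\bigl(u_{t+1}(j+1)-u_{t+1}(j)-1\bigr)\bigr]\ge0\tag{6}$$
for all $t$, all real $j\ge0$, $\zeta\in\{0,1\}$ and $r\in\{-h,1\}$.

**Proposition 4.** *There is an absolute constant $C_0$ with the following property. For all $k\ge1$, $h\ge1$ and $\mathbf v\in[0,1]^M$, there is an $h$-admissible sequence of degree at most $k$ with*
$$U_1(\mathbf v)\le\bigl(1+C_0(h/K)^3\bigr)\,\mathrm{OR}(\mathbf v)$$
*in each of two cases:*

*(a) $K=k$, and the sequence is constant;*

*(b) $K=k^2$, and the sequence is constant for $t>2+12\ln k/\alpha$.*

By Proposition 1(a), a wide window permits a small $h$. On the other hand, averaging over a wide window loses accuracy in (4). Choosing the windows adaptively balances the two effects.

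**Theorem 2.** *There is an absolute constant $C$ such that, for every instance of Section 3.1 and every $k\ge1$:*

*(a) $Z^k_{SOS(0)}(\mathbf s)\le(1+C/k)\,J^*(\mathbf s)$.*

*(b) $Z^k_{SOS(T)}(\mathbf s)\le(1+C/k^2)\,J^*(\mathbf s)$ whenever $T\ge2+12\ln k/(1-\beta)$.*

Neither rate can be improved, even when the full constraints (3) are used.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $k\ge1$, the following hold on instances with at most three states per arm.*

*(a) For every finite $T$, some instance has $Z^k_{ALO(T)}(\mathbf s)\ge(1+c/k)\,J^*(\mathbf s)$.*

*(b) Some instance has $Z^k_{ALO(\infty)}(\mathbf s)\ge(1+c/k^2)\,J^*(\mathbf s)$.*

The discount factor in part (a) depends on $T$. Thus a horizon chosen independently of $\beta$ gives the same worst-case order as stationary ALO.

Combining Theorem 1(a) at $\kappa=0$ with Theorem 2(a) separates the two methods.

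**Corollary 1.** *For every sufficiently large $k$, some regular bandit has $Z^k_\infty(\mathbf s)\ge\frac32\,Z^k_{ALO(0)}(\mathbf s)$.*

## 5. Conclusion

The fluid and ALO bounds agree at first order, but their extensions behave very differently on regular bandits with nonnegative rewards. In the worst case, consistency of marginals closes the gap only when asymptotically half of the arms are tracked together. Value functions with $k$-arm terms close it at a rate independent of the number of arms, and time dependence improves that rate from $1/k$ to $1/k^2$.

These results concern bounds on the optimal value. The performance of the associated policies, and the best constants in Theorems 2 and 3, remain open.

---

# Electronic companion

## EC.1. Proofs

We repeatedly use the following inequalities, where $\mu=\sum_mv_m$:
$$\mathrm{OR}(\mathbf v)\ge1-e^{-\mu}\ge\max\Bigl\{\frac{\mu}{1+\mu},\ (1-e^{-1})\min(1,\mu)\Bigr\}.\tag{EC.1}$$

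### EC.1.1. Proof of Proposition 1

#### EC.1.1.1. Proof of Part (a)

Fix an arm and drop its superscript. Define
$$G_\lambda=\frac{F_\lambda-\beta PF_\lambda}{\alpha}=\max\Bigl\{g-\lambda,\ -\frac{\beta PF_\lambda}{\alpha}\Bigr\}.$$
Since $|W|v_W=F_\lambda-F_{\lambda'}$, we have $|W|r_W=G_\lambda-G_{\lambda'}$. The inequality $F_\lambda\ge F_{\lambda'}$ gives $G_\lambda\le G_{\lambda'}+|W|$, so $r_W\le1$.

For the lower bound, fix a state. If $G_{\lambda'}=g-\lambda'$ there, then $G_\lambda\ge G_{\lambda'}$. Otherwise $G_{\lambda'}\le0$, while $G_\lambda\ge g-\lambda\ge-\lambda$. In both cases $|W|r_W\ge-\lambda$. $\square$

#### EC.1.1.2. Proof of Part (b)

Each monomial of $U^W_t$ gives a $k$-local function, so $J_t\in\mathcal F_k$. Since $G_0=g$ and $G_{\bar\lambda}=0$, telescoping yields $g^a=\sum_W|W|r^a_W$. It therefore suffices to show that $U_t-\alpha r-\beta P_aU_{t+1}$ equals (5) for each window.

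Pulling arm $a$ changes only the coordinate $v_a=v^a_W(i^a)$, and $\beta P^av_W^a=v_W^a-\alpha r_W^a$. By multilinearity,
$$\beta P_aU_{t+1}=\beta U^{a,0}_{t+1}+(v_a-\alpha r)\,\partial_aU_{t+1}=U_{t+1}-\alpha U^{a,0}_{t+1}-\alpha r\,\partial_aU_{t+1}.$$
Substituting gives (5). $\square$

### EC.1.2. Proof of Proposition 2

We first establish weak duality. Let $x$ be feasible for the formulation with $T=0$. For each $a$, there is a linear functional $L_a$ on $\mathcal F_k$ with
$$L_a(\mathbb I\{\mathbf i^I=\mathbf j\})=x^I_{\mathbf ja}.$$
Indeed, fix a reference state in each arm. The indicators that use no reference state form a basis of $\mathcal F_k$, and we define $L_a$ on that basis. Constraint (1b) gives the formula for all other indicators, by induction on the number of reference states used.

The balance equations say that $\sum_aL_a(J-\beta P_aJ)=J(\mathbf s)$ for $J\in\mathcal F_k$. Suppose that each $J-g_a-\beta P_aJ$ is a sum of nonnegative $k$-local functions. Then $L_a$ is nonnegative on it, so the objective $\sum_aL_a(g_a)$ is at most $J(\mathbf s)$. Hence $Z^k_0(\mathbf s)\le J(\mathbf s)$.

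Now choose windows on which all the $V^m_\lambda$ are constant in $\lambda$. By (4),
$$\alpha J^*(\mathbf s)=\sum_W|W|\,\mathrm{OR}(\mathbf v_W(\mathbf s)).$$
In each window, use in every period the certified $U$ associated with $\mathbf v_W(\mathbf s)$. Writing $r^+$ and $r^-$ for the positive and negative parts of $r$, expression (5) becomes
$$\alpha\bigl[r^+(U^{a,1}-1)+(1-r^+)U^{a,0}+r^-(1-\partial_aU)\bigr].$$
The three coefficients are nonnegative and depend only on arm $a$. This expression is thus a sum of nonnegative $k$-local functions, and $Z^k_0(\mathbf s)\le cJ^*(\mathbf s)$.

For $k=1$, use $U=1$ or $U=|\mathbf z|$, whichever is smaller at $\mathbf v_W(\mathbf s)$. Then (5) equals $\alpha(1-r)$ or $\alpha\sum_{m\ne a}v_m$. Both are sums of nonnegative $1$-local functions, and (EC.1) gives the factor $e/(e-1)$. $\square$

### EC.1.3. Proof of Proposition 3

#### EC.1.3.1. Proof of Part (a)

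Let $I$ contain each arm independently with probability $\kappa$, and put $\delta=\mathbb P(|I|\ge k-1)$. Define
$$U(\mathbf z)=\delta+\mathbb E_I\bigl[f(|\mathbf z_I|)\,\mathbb I\{|I|\le k-1\}\bigr].$$
The degree bound is immediate, and the bound on $U(\mathbf v)$ follows from $f\ge0$.

To see that $U$ is certified, fix $a$ and write $I'=I\setminus\{a\}$ and $j=|\mathbf z_{I'}|$. Then
$$U=\delta+\mathbb E_{I'}\bigl[(1-\kappa)f(j)\,\mathbb I\{|I'|\le k-1\}+\kappa f(j+z_a)\,\mathbb I\{|I'|\le k-2\}\bigr].$$
Setting $z_a=0$ gives the required representation of $U^{a,0}$. Moreover,
$$
\begin{aligned}
U^{a,1}-1&=\bigl[\delta-\mathbb P(|I'|\ge k-1)\bigr]+\mathbb E\bigl[(1-\kappa)f(j)\,\mathbb I\{|I'|=k-1\}\bigr]\\
&\quad+\mathbb E\bigl[\bigl((1-\kappa)f(j)+\kappa f(j+1)-1\bigr)\mathbb I\{|I'|\le k-2\}\bigr],\\
1-\partial_aU&=\mathbb E\bigl[1-\kappa\bigl(f(j+1)-f(j)\bigr)\mathbb I\{|I'|\le k-2\}\bigr].
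\end{aligned}
$$
Since $f$ is a $\kappa$-cover, every summand is nonnegative. Each depends on at most $k-1$ coordinates. $\square$

#### EC.1.3.2. Proof of Part (b)

We define a family of covers, compute their costs, and compare these with the cost at $\mu_0=1/(1-\kappa)$. Put $\theta=\kappa/(1-\kappa)<1$ and $\nu=(1-\kappa)\mu$, so that $\kappa\mu=\theta\nu$ and $\mu=(1+\theta)\nu$.

For $\ell\ge0$, let
$$f_\ell(j)=\begin{cases}1-(-\theta)^{2\ell-j},&j\le2\ell,\\ \kappa^{-1}\,\mathbb I\{j\text{ odd}\},&j>2\ell.\end{cases}$$
Its values lie in $[0,1/\kappa]$, since $1+\theta\le1/\kappa$. The covering inequality is an equality except at odd $j>2\ell$, where its left side is $1/\theta>1$. So $f_\ell$ is a $\kappa$-cover.

Let $c_\ell(\mu)=\mathbb Ef_\ell(\mathrm{Poisson}(\kappa\mu))$. Then $c_0(\mu)=(1-e^{-2\kappa\mu})/(2\kappa)$, and $c_0(\mu_0)=\rho(\kappa)(1-e^{-\mu_0})$.

**Case 1: $\nu\le1$.** The functions $c_0(\mu)$ and $1-e^{-\mu}$ vanish at zero, and the ratio $e^{(1-2\kappa)\mu}$ of their derivatives increases. Their ratio therefore increases, and $f_0$ suffices.

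**Case 2: $\nu\ge1$.** Define
$$Q_n(\nu)=\int_0^\nu\frac{\tau^{2n+1}e^\tau}{(2n+1)!}\,d\tau=1-e^\nu\sum_{j\le2n+1}\frac{(-\nu)^j}{j!}.$$
The difference $f_n(j)-f_{n+1}(j)$ equals $-(1-\theta^2)(-\theta)^{2n-j}$ for $j\le2n+1$, and is zero otherwise. Hence
$$c_n-c_{n+1}=(1-\theta^2)\,\theta^{2n}e^{-\mu}\bigl(Q_n(\nu)-1\bigr).$$
By bounded convergence, $c_n\to1$. Summing over $n\ge\ell$ gives
$$c_\ell(\mu)=1-e^{-\mu}+(1-\theta^2)e^{-\mu}\,\Gamma_\ell(\nu),\qquad\Gamma_\ell(\nu)=\sum_{n<\ell}\theta^{2n}+\sum_{n\ge\ell}\theta^{2n}Q_n(\nu).$$
Since $1-e^{-\mu}\ge1-e^{-\mu_0}$, it suffices to find $\ell$ with
$$\Gamma_\ell(\nu)\le e^{(1+\theta)(\nu-1)}\,\Gamma_0(1).\tag{EC.2}$$

We have $Q_n(1)\le Q_0(1)=1$. For $\ell\ge1$, it follows that $\Gamma_\ell(\nu)-\Gamma_0(1)\le\theta^2S_\ell$, where
$$S_\ell=\sum_{1\le n<\ell}\bigl(1-Q_n(1)\bigr)+\sum_{n\ge\ell}\bigl(Q_n(\nu)-Q_n(1)\bigr).$$
Also $\Gamma_0(1)\ge1$, and expansion to second order gives $e^{(1+\theta)(\nu-1)}-1\ge2\theta^2\nu(\nu-1)$. Thus (EC.2) follows from $S_\ell\le2\nu(\nu-1)$. We check this in three ranges, using $Q_n(\nu)\le e^\nu\nu^{2n+2}/(2n+2)!$ in the last two.

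- For $1\le\nu\le1.6$, take $\ell=1$. Then $S_1=\int_1^\nu e^\tau(\sinh\tau-\tau)\,d\tau$. The integrand is convex, is below $0.48$ at $1$, and is below $3.85$ at $1.6$. It is therefore at most $4\tau-2$, whose integral is $2\nu(\nu-1)$.

- For $1.6\le\nu\le2$, take $\ell=2$. Then $S_2\le1+e^2(\cosh2-11/3)<1.71$, while $2\nu(\nu-1)\ge1.92$.

- For $\nu\ge2$, take $\ell=\lceil2\nu\rceil-1$ and put $n_0=2\ell+2\ge4\nu\ge8$. Since $n_0!\ge(n_0/e)^{n_0}$, the bound on $Q_\ell(\nu)$ is at most $(e^{5/4}/4)^{n_0}<1/2$. Each later bound is at most $1/16$ of the previous one. Thus $S_\ell\le(\ell-1)+1<2\nu\le2\nu(\nu-1)$. $\square$

### EC.1.4. Proof of Theorem 1

#### EC.1.4.1. Proof of Part (a)

By (2), it suffices to prove the upper bound for $T=0$ and the lower bound for $T=\infty$.

**Upper bound.** For $\kappa=0$, use Proposition 2. Otherwise fix $0<\kappa'<\min(\kappa,1/2)$ and $L,\eta>0$. For each $\mathbf v$, we construct a certified polynomial.

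If $\sum_mv_m>L$, take $U=1$. Its ratio to $\mathrm{OR}(\mathbf v)$ is at most $1/(1-e^{-L})$.

Otherwise let $B=\{m:v_m\ge\eta\}$, so that $|B|\le L/\eta$. Put $k'=k-\lfloor L/\eta\rfloor$, let $\mathbf v'$ consist of the coordinates outside $B$, and let $\mu\le L$ be their sum. For large $M$, we choose a $k'$-certified $U'$ in these coordinates as follows.

If $\mu\le\eta$, let $U'$ be the sum of the coordinates. If $\mu>\eta$, apply both parts of Proposition 3 with $\kappa'$ and $k'$. The inequality of Le Cam (1960) says that a sum of independent Bernoulli$(p_m)$ variables is within total variation distance $\sum_m p_m^2$ of the Poisson law with the same mean. Since $0\le f\le1/\kappa'$, we obtain
$$U'(\mathbf v')\le\delta_M+\rho(\kappa')(1-e^{-\mu})+\eta\mu,\qquad\delta_M=\mathbb P\bigl(\mathrm{Bin}(M,\kappa')\ge k'-1\bigr)\to0.$$
In both cases (EC.1) gives $U'(\mathbf v')\le\bar c\,\mathrm{OR}(\mathbf v')$, where
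$$\bar c=\rho(\kappa')+\eta(1+L)+\delta_M(1+1/\eta)\ge1.$$

Let $O_B=\mathrm{OR}(\mathbf z_B)$ and $U=O_B+(1-O_B)U'$. Then $U(\mathbf v)\le\bar c\,\mathrm{OR}(\mathbf v)$, and $U$ has degree at most $k$. We verify that it is $k$-certified.

For $a\notin B$, the three required functions are
$$O_B+(1-O_B)U'^{\,a,0},\qquad(1-O_B)(U'^{\,a,1}-1),\qquad O_B+(1-O_B)(1-\partial_aU').$$
Each is a sum of nonnegative functions of at most $|B|+k'-1\le k-1$ coordinates.

For $a\in B$, we have $U^{a,1}=1$ and
$$1-\partial_aU=U^{a,0}=O_{B\setminus\{a\}}+(1-O_{B\setminus\{a\}})U'.$$
For any $m\notin B$, the identity $U'=z_mU'^{\,m,1}+(1-z_m)U'^{\,m,0}$ writes $U'$ as a sum of nonnegative functions of at most $k'$ coordinates. So $U^{a,0}$ also has the required form.

We now apply Proposition 2 and let $M\to\infty$, $\eta\to0$, $L\to\infty$ and $\kappa'\uparrow\min(\kappa,1/2)$, in that order. Since $\rho$ is continuous, $\limsup R\le\rho(\kappa)$.

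**Lower bound.** First let $0<\kappa<1/2$. We describe an instance and a feasible solution of (1). Put $\theta=\kappa/(1-\kappa)$ and $p=1/((1-\kappa)M)$.

Every arm starts *untested*. Its first pull earns $1$ and sends it to state $1$ with probability $p$, and to state $0$ otherwise. These two states are absorbing, with rewards $1$ and $0$ respectively. By (4), $\alpha J^*(\mathbf s)=1-(\beta(1-p))^M$.

For $t\le M$, use the marginals of the policy that pulls arm $t$ in period $t$. Afterwards the arms in $I$ have the product Bernoulli$(p)$ law $\mathcal B^I$, and their states no longer change. For all $t>M$ we may therefore use any nonnegative family $(x^I_{\cdot a})$ that satisfies (1b) and $\sum_ax^I_{\cdot a}=\mathcal B^I$.

Fix $\eta\in(0,1)$ and an integer $L$. Let $\omega_j=e^{-\theta}\theta^j/j!$ and
$$y_j=\begin{cases}(1-\eta)\,\omega_{j+1}/\kappa,&j\text{ even},\ 0\le j\le L,\\0,&\text{otherwise.}\end{cases}$$
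Let $\mathcal Y$ be the exchangeable measure on $\{0,1\}^k$ that gives total mass $y_j$ to the vectors with $j$ ones. Define $\sigma^I_a$ by placing on the coordinates $I\setminus\{a\}$ the marginal of $\mathcal Y/M$ of that size, and fixing coordinate $a$ at $1$ if $a\in I$. By exchangeability, this family satisfies (1b).

For $|I|=k$, the measure $\sum_a\sigma^I_a$ is exchangeable. Its mass on the vectors with $j$ ones is
$$\Bigl(1-\frac kM\Bigr)y_j+\frac kM\Bigl(\frac{k-j+1}{k}\,y_{j-1}+\frac jk\,y_j\Bigr)\ \longrightarrow\ (1-\kappa)y_j+\kappa y_{j-1}.$$
The limit is at most $(1-\eta)\omega_j$ for odd $j$, and at most $(1-\eta)\omega_j/(j+1)$ for even $j$. The corresponding mass of $\mathcal B^I$ tends to $\omega_j$.

Only the finitely many $j\le L+1$ carry mass, so $\sum_a\sigma^I_a\le\mathcal B^I$ for large $M$. Taking marginals extends this to $|I|<k$. We set $x^I_{\cdot a}=\sigma^I_a$ and add the remainder $\mathcal B^I-\sum_a\sigma^I_a$ to action $1$. This solution is feasible, and it earns at least $\sum_jy_j$ in each period $t>M$.

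Letting $\beta\to1$ for fixed $M$ gives
$$R(M,k,\infty)\ge\frac{\sum_jy_j}{1-(1-p)^M}.$$
Now let $M\to\infty$, and then $L\to\infty$ and $\eta\to0$. Since $\sum_{j\text{ odd}}\omega_j=(1-e^{-2\theta})/2$, we obtain $\liminf R\ge\rho(\kappa)$.

The case $\kappa=0$ follows from monotonicity in $k$ and continuity of $\rho$. For $\kappa\ge1/2$, the lower bound $1$ follows from (2). $\square$

#### EC.1.4.2. Proof of Part (b)

Take $\kappa=1/2$ and $f(j)=1-(-1)^j$ in Proposition 3(a). Then $\mathbb Ef(N)=\mathrm{OR}(\mathbf v)$ exactly. By Hoeffding's inequality,
$$U(\mathbf v)\le\mathrm{OR}(\mathbf v)+\gamma^2,\qquad\gamma=\exp\bigl(-(k-1-M/2)^2/M\bigr).$$

If $\gamma>1/2$, the claim follows from the factor $e/(e-1)$ in Proposition 2, so assume $\gamma\le1/2$. When $\mathrm{OR}(\mathbf v)\ge\gamma$, this $U$ has ratio at most $1+\gamma$. When $\mathrm{OR}(\mathbf v)<\gamma$, use $U=|\mathbf z|$ instead. By (EC.1), its value is at most $\mathrm{OR}(\mathbf v)/(1-\gamma)\le(1+2\gamma)\mathrm{OR}(\mathbf v)$. Proposition 2 completes the proof. $\square$

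### EC.1.5. Proof of Proposition 4

We first dispose of the easy ranges, and then build one family of polynomials that serves both parts. Put $\xi=K/h$ and $\mu=\sum_mv_m$.

The constant sequences $u_t(j)=1$ and $u_t(j)=j$ are admissible for every $h$. By (EC.1), they settle the case $\xi\le\xi_0$ for any absolute constant $\xi_0$, provided that $C_0\ge\xi_0^3$. So assume that $\xi$ is large, and note that $k\ge\sqrt\xi$.

Let $L=6\ln\xi$. If $\mu<\xi^{-3}$, then $u_t(j)=j$ has ratio at most $1+\xi^{-3}$. If $\mu>L$, then $u_t(j)=1$ has ratio at most $1/(1-\xi^{-6})$. In the remaining range $\mathrm{OR}(\mathbf v)\ge\xi^{-3}/2$, so it suffices to obtain
$$U_1(\mathbf v)\le\mathrm{OR}(\mathbf v)+3\xi^{-6}\qquad\text{when }\mu\le L.\tag{EC.3}$$

**The polynomials.** Let $n=2d+1$ be the largest odd integer not exceeding $k$, so that $d\ge k/3$. Let $Y\ge n$ be a parameter and $\mathsf T_d$ the Chebyshev polynomial of degree $d$. Define
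$$\varepsilon=\mathsf T_d\Bigl(1+\frac1{8Y}\Bigr)^{-2},\qquad b(j)=\varepsilon\,\mathsf T_d\Bigl(1-\frac{j-1}{8Y}\Bigr)^2,\qquad\chi(y)=\Bigl(\frac y{4Y}\Bigr)^{2d},\qquad\psi(y)=\frac{y\chi(y)}n .$$
Note that $\psi'=\chi$, $b\ge0$ and $b(0)=1$.

We have $b\le1$ on $[0,1]$ and $b\le\varepsilon$ on $[1,16Y+1]$. Beyond that interval $b\le\chi$, because $|\mathsf T_d(\tau)|\le|2\tau|^d$ for $|\tau|\ge1$.

For $y\ge n$, put
$$u^y(j)=1+\varepsilon-b(j)+\psi(j+y).$$
This polynomial has degree $n\le k$. For all real $j\ge0$, it satisfies
$$
\begin{aligned}
u^y(j+1)&\ge1,&&\text{(EC.4)}\\
u^y(j)&\ge(y/n-1)\,\chi(j+y)\ge0,&&\text{(EC.5)}\\
u^y(j+1)-u^y(j)&\le1+4\chi(j+y).&&\text{(EC.6)}
\end{aligned}
$$
The first two follow from the bounds on $b$ and from $\psi(j+y)\ge(y/n)\chi(j+y)$. For the third, the increment is at most $b(j)+\chi(j+y+1)$. Here $b(j)\le1+\chi(j+y)$, and $\chi(j+y+1)\le(1+1/n)^{2d}\chi(j+y)\le e\chi(j+y)$.

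**The sequence for part (a).** Take $Y=n(4h+1)$ and $u_t=u^Y$ for all $t$. Condition (6) with $r=1$ is (EC.4). With $r=-h$, it follows from (EC.5) and (EC.6), since $Y/n-1=4h$.

**The sequence for part (b).** Let $T_0=1+\lceil L/\alpha\rceil$, which is at most $2+12\ln k/\alpha$. Put $y_t=n+4\alpha h(T_0-t)$ and $Y=y_1$, and define
$$u_t=u^{y_t}+\beta^{T_0-t}\quad(t\le T_0),\qquad u_t=1\quad(t>T_0).$$
For $t\ge T_0$, condition (6) reads $u_t(j+\zeta)-1+\alpha(1-r)\ge0$. It holds because $u_t\ge1$, by (EC.5).

For $t<T_0$, monotonicity of $\psi'=\chi$ gives
$$u_t(j+\zeta)-u_{t+1}(j+\zeta)\ge4\alpha h\,\chi(j+y_{t+1})-\alpha\beta^{T_0-t-1}.$$
By (EC.4)–(EC.6), the bracket in (6) is at least $\beta^{T_0-t-1}-4h\,\chi(j+y_{t+1})$ for both values of $r$. Adding the two estimates proves (6).

**The value.** In part (a), $Y\le5k^2/\xi$. In part (b), $Y\le k+4(L+1)k^2/\xi$. In both cases $Y\le2k^2\xi^{-1/2}$ for large $\xi$. Since $\operatorname{arccosh}(1+1/(8Y))\ge1/(4\sqrt Y)$, we get
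$$\varepsilon\le4e^{-d/(2\sqrt Y)}\le4e^{-\xi^{1/4}/9}\le\xi^{-6}.$$

Let $N=|\mathbf z|$ with independent $z_m\sim\mathrm{Bernoulli}(v_m)$. Then $\mathbb Ee^N\le e^{2\mu}\le\xi^{12}$. Using $n\le Y$ and $\xi\le k^2$, we obtain for large $\xi$ that
$$\mathbb E\,\psi(N+Y)\le\psi(Y)\,\mathbb Ee^{N}\le2k^2\,16^{-k/3}\,\xi^{12}\le\xi^{-6}.$$

Finally, $1-b(N)\le\mathbb I\{N\ge1\}$, and the extra term in part (b) is $\beta^{T_0-1}\le e^{-L}=\xi^{-6}$. These estimates prove (EC.3). $\square$

### EC.1.6. Proof of Theorem 2

We prove both parts together, with $K=k$ in part (a) and $K=k^2$ in part (b). We verify feasibility, bound the loss from averaging over a window, and then choose the windows.

**Feasibility.** In each window $W=[\lambda,\lambda')$, use the sequence of Proposition 4 for the point $\mathbf v_W(\mathbf s)$ and some $h\ge\max(1,\lambda/|W|)$. The functions $J_t$ of Proposition 1 are then constant after the required horizon.

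By Proposition 1(a), $r\in[-h,1]$. Expression (5) is therefore a combination of four functions
$$\mathbb E\,\varphi\Bigl(\sum_{m\ne a}z_m\Bigr),\qquad z_m\sim\mathrm{Bernoulli}\bigl(v^m_W(i^m)\bigr),$$
with nonnegative weights that depend only on $i^a$. Here $\varphi$ is the left side of (6), as a polynomial in $j$, for one choice of $(\zeta,r)$.

Each $\varphi$ has degree at most $k$ and is nonnegative on $[0,\infty)$. By the Markov–Lukács theorem, $\varphi(j)=\sigma_0(j)+j\sigma_1(j)$, where $\sigma_0$ and $\sigma_1$ are sums of squares and both summands have degree at most $k$. Since $z_m=z_m^2$, it follows that $\varphi(\sum_{m\ne a}z_m)$ is a sum of squares of multilinear polynomials $f$ of degree at most $k$.

For each such $f$, Parseval's identity for product measures gives
$$\mathbb Ef(\mathbf z)^2=\sum_I\Bigl(\partial_If(\mathbf v)\prod_{m\in I}\sqrt{v_m(1-v_m)}\Bigr)^2,$$
where $\partial_I$ is the mixed derivative in the coordinates of $I$. At $\mathbf v=\mathbf v_W(\mathbf i)$, every term is the square of a function in $\mathcal F_k$. Multiplying by a weight involves one more arm. Hence $D_{t,a}$ is a sum of squares of functions in $\mathcal F_{k+1}$.

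**Loss from averaging.** Let $y(\lambda)=1-\sqrt{1-q(\lambda)}$. This function is nonincreasing, and $q/2\le y\le q$. For $W=[\lambda,\lambda')$, put $\Delta_W=y(\lambda)-y(\lambda'-)$. We claim that
$$|W|\,\mathrm{OR}(\mathbf v_W(\mathbf s))\le\int_Wq+|W|\,\Delta_W^2.\tag{EC.7}$$

Write $c=1-q=\prod_m(1-V^m_\tau(s^m))$ as a function of $\tau\in W$. Let $c_0\le c_1$ be its extreme values and $A$ its mean. The claim says that
$$A-\prod_m\bigl(1-v^m_W(s^m)\bigr)\le(\sqrt{c_1}-\sqrt{c_0})^2,$$
which is immediate if $c_0=0$.

Otherwise, Jensen's inequality applied to each factor shows that the product is at least the geometric mean of $c$. It is thus at least the harmonic mean $H$. We finish with an inequality of Shisha and Mond (1967). From $(c_1-c)(c-c_0)\ge0$ we get $c+c_0c_1/c\le c_0+c_1$, and averaging gives
$$A-H\le c_0+c_1-\frac{c_0c_1}H-H\le(\sqrt{c_1}-\sqrt{c_0})^2 .$$

**Choice of windows.** Let $Q=\int q=\alpha J^*(\mathbf s)$. Choose $\lambda_0>0$ such that all the $V^m_\lambda$ are constant on $[0,\lambda_0)$. This interval is the first window, with $h=1$. It contributes at most $C_0Q/K^3$ to the error $\alpha J_1(\mathbf s)-Q$.

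Cover the rest of the reward range by blocks $[\Lambda,2\Lambda)$, with $\Lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$. Fix a block and put $\bar y=y(\Lambda)$. Starting from the whole block, bisect an interval $W$ of length $\eta\Lambda$ whenever
$$K\eta\,\Delta_W>\bar y.$$
Since $\Delta_W\le\bar y$, bisection requires $K\eta>1$, so the process ends. The final intervals are our windows, and a window of length $\eta\Lambda$ uses $h=2/\eta$.

Every window satisfies $|W|\Delta_W^2\le\Lambda\bar y\Delta_W/K$, and the $\Delta_W$ sum to at most $1$. The averaging loss in the block is therefore at most $\Lambda\bar y/K$.

Next we count windows. A bisected interval of length $2\eta\Lambda$ has a drop exceeding $\bar y/(2K\eta)$, so there are at most $2K\eta$ such intervals. Hence there are at most $4K\eta$ windows of length $\eta\Lambda$, and only lengths with $K\eta>1/2$ occur. Both statements also hold for $\eta=1$.

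Since $\mathrm{OR}(\mathbf v_W(\mathbf s))\le q(\Lambda)\le2\bar y$, the error from Proposition 4 in the block is at most
$$\sum_\eta4K\eta\cdot\eta\Lambda\cdot C_0\Bigl(\frac2{K\eta}\Bigr)^3\cdot2\bar y=\frac{64C_0\Lambda\bar y}K\sum_\eta\frac1{K\eta}\le\frac{256\,C_0\Lambda\bar y}K,$$
where the sums run over dyadic $\eta$ with $K\eta>1/2$.

Finally, $\Lambda\bar y\le\Lambda q(\Lambda)\le2\int_{\Lambda/2}^\Lambda q$, so the numbers $\Lambda\bar y$ sum to at most $2Q$ over all blocks. We conclude that $\alpha J_1(\mathbf s)\le(1+C/K)\,Q$, with $C=2+513C_0$. $\square$

## EC.2. Counterexamples to show that the rates in Theorem 2 cannot be improved

In this section we prove Theorem 3. We first show that no polynomial of low degree has a certain shape. We then describe instances in which a nearly tight ALO solution would produce such a polynomial. Throughout, $n=84k^2$.

### EC.2.1. Bound

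We use the following result of Ehlich–Zeller and Rivlin–Cheney, in the form given by Nisan and Szegedy (1994). Suppose that a polynomial takes values in $[b_1,b_2]$ at $N+1$ consecutive integers, and that its derivative has absolute value at least $\gamma$ somewhere in the interval they span. Then its degree is at least $\sqrt{\gamma N/(\gamma+b_2-b_1)}$.

**Lemma EC.1.** *No polynomial $w$ of degree at most $2k$ satisfies*
$$-1\le w(0)\le-\tfrac34,\qquad w(2)\le\tfrac14,\qquad0\le w(j)\le4j\quad(j=1,\dots,n).$$

*Proof.* The polynomial $\varphi(j)=(w(j)-w(0))/j$ would have degree at most $2k-1$ and take values in $[0,5]$ at $1,\dots,n$. Also,
$$\varphi(1)-\varphi(2)=w(1)-\tfrac12w(0)-\tfrac12w(2)\ge\tfrac14 .$$
The cited result would give $(2k-1)^2\ge(n-1)/21=4k^2-1/21$, which is false. $\square$

### EC.2.2. Instance

Let $M\ge n$ be an integer and $2\le H\le M$. Set $\beta=1-1/M$ and $\pi=(H-1)/(M-1)$, so that $\beta\pi=(H-1)\alpha$. The instance has $M+1$ arms. One is a *constant* arm, with a single state and reward $1-1/H$. The other $M$ start untested and behave as follows.

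| State | Reward | Result of a pull |
|---|---|---|
| untested | 1 | good with probability $1/M$, otherwise broken |
| good | 1 | remains good |
| broken | 0 | good with probability $\pi$, otherwise remains broken |

For $\lambda<1-1/H$, the constant arm has $V_\lambda=1$. For $1-1/H\le\lambda<1$, it has $V_\lambda=0$, and $1-V_\lambda$ equals $\beta(1-1/M)$, $0$ and $1$ in the three states above. By (4),
$$\alpha J^*(\mathbf s)=1-\frac{\beta^M\,\mathbb P(N=0)}H,\qquad N\sim\mathrm{Bin}(M,1/M).$$
Once all arms are tested, $\alpha J^*$ equals $1$ if some arm is good, and $1-1/H$ otherwise.

Let $(J_t)$ be feasible for ALO of order $k$. For $t\ge0$, let $w_t(j)$ be the average of $H(\alpha J_{M+1+t}-1)$ over the states with $j$ good arms and $M-j$ broken arms. The average of a product of $d$ distinct indicators of good arms is $\binom jd/\binom Md$, so $w_t$ is a polynomial of degree at most $k$. Since $J_t\ge J^*$, we have $w_t(0)\ge-1$ and $w_t(j)\ge0$ for $1\le j\le M$.

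Now average (3) over the same states. Pulling a good arm, the constant arm, and a uniformly chosen broken arm gives, respectively,
$$
\begin{aligned}
w_t(j)&\ge\beta w_{t+1}(j),&&1\le j\le M,&&\text{(EC.8)}\\
w_t(0)+1&\ge\beta\bigl(w_{t+1}(0)+1\bigr),&&&&\text{(EC.9)}\\
w_t(j)+\alpha H&\ge\beta(1-\pi)w_{t+1}(j)+\beta\pi w_{t+1}(j+1),\quad&&0\le j<M.&&\text{(EC.10)}
\end{aligned}
$$

Applying (3) along the policy that tests the $M$ arms in turn gives $\alpha J_1(\mathbf s)\ge1+\beta^M\mathbb Ew_0(N)/H$. We have $\beta^M\ge1/4$, and both $\mathbb P(N=0)$ and $\mathbb P(N=2)$ are at least $1/6$. Hence
$$\alpha\bigl(J_1(\mathbf s)-J^*(\mathbf s)\bigr)\ge\frac{\max\{w_0(0)+1,\ w_0(2)\}}{24H}.$$

For two choices of parameters, we will show that
$$w_0(0)\le-\tfrac{15}{16}\quad\text{and}\quad w_0(2)\le\tfrac1{16}\tag{EC.11}$$
cannot both hold. Since $\alpha J^*(\mathbf s)\le1$, this yields $J_1(\mathbf s)\ge\bigl(1+\frac1{384H}\bigr)J^*(\mathbf s)$. Theorem 3 then follows with $c=1/(384\cdot84)$.

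### EC.2.3. Proof of Theorem 3

#### EC.2.3.1. Proof of Part (a)

Take $M=\max(n,T)$ and $H=84k$, and suppose that (EC.11) holds. Since $M\ge T$, all the $w_t$ equal one polynomial $w$.

Put $\gamma=1-1/H=1-k/n$. Inequality (EC.10) becomes $\gamma\,w(j+1)\le w(j)+1$. By induction,
$$\gamma^jw(j)\le w(0)+j\le j,\qquad 1\le j\le n.$$

We also have $(1-j/n)^k\le2\gamma^j$ for $0\le j\le n$. For $j\ge k$, this holds because $\ln(1-\tau)/\tau$ is decreasing. For $j<k$, it holds because $\gamma^j\ge1-k/H\ge1/2$.

The polynomial $w(j)(1-j/n)^k$ has degree at most $2k$ and satisfies all the conditions of Lemma EC.1. This is a contradiction. $\square$

#### EC.2.3.2. Proof of Part (b)

Take $M=H=n$, so that $\pi=1$ and $\alpha H=1$, and suppose that (EC.11) holds. Since $\beta^{-M}\le4$, inequalities (EC.8) and (EC.9) give
$$-1\le w_M(0)\le-\tfrac34,\qquad w_M(2)\le\tfrac14 .$$

Inequality (EC.10) now reads $\beta w_{t+1}(j+1)\le w_t(j)+1$. For $1\le j\le M$, apply it $j$ times starting from $w_0(0)$, and then apply (EC.8) for the remaining $M-j$ periods. This gives
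$$\beta^Mw_M(j)\le\beta^jw_j(j)\le w_0(0)+j\le j .$$

Hence $0\le w_M(j)\le4j$ for $1\le j\le n$, and $w_M$ contradicts Lemma EC.1. $\square$
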